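# Restricted Chase Termination with One Key: Π¹₁-Complete for Linear Single-Head Rules, Undecidable for Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carral, Gerlach, Larroque and Thomazo proved that it is $\Pi^1_1$-complete to decide whether all fair restricted chase sequences are finite. Their rules have unguarded bodies and multi-atom heads. We show that both features can be traded for one key constraint. The problem remains $\Pi^1_1$-complete, on a given database and on all databases, for rules with one body atom and one head atom together with a key on one binary predicate. This bound needs repeated variables in rule bodies: without them, both problems are arithmetical. They do not become decidable, however. For inclusion dependencies with one key on a ternary predicate, termination on all databases is RE-complete, although it is decidable if either the key or fairness is dropped. We work without the unique name assumption; the lower bounds also hold with it.

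## 1 Introduction

The restricted chase repairs a database by treating violated constraints one at a time. A violated tuple-generating dependency (TGD) adds facts, and a violated equality-generating dependency (EGD), such as a key, merges two terms. A chase sequence must be *fair*: no violation may be ignored forever.

Carral et al. [3] showed that, because of fairness, the following problems are $\Pi^1_1$-complete for TGDs.

- *Knowledge base termination:* are all chase sequences of a given rule set on a given database finite?
- *Rule set termination:* does this hold on every database?

Their reduction uses *emergency brakes* [12]. A brake is a step that fairness forces and that stops an arbitrarily long computation. They point out two obstacles to extending the result to simpler rules. Single-head TGDs cannot implement a brake, since for them an infinite unfair derivation implies an infinite fair one [10]. Guarded TGDs offer no evident way to simulate a machine. In fact, rule set termination is decidable when the two restrictions are combined [10].

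One key removes both obstacles. It yields a brake even for inclusion dependencies (INDs).

**Example 1.** Consider three INDs and a key:

$$\begin{aligned}
&R(x,y,b,c)\to\exists z.\,R(z,y,c,b) &\qquad& R(x,y,b,c)\to P(y,b)\\
&R(x,y,b,c)\to\exists z.\,R(x,z,c,b) && P(x,y)\wedge P(x,z)\to y\approx z
\end{aligned}$$

Starting from $R(x_0,y_0,b,c)$, the two rules on the left can alternate forever, producing $R(x_1,y_0,c,b)$, $R(x_1,y_1,b,c)$, and so on. A fair sequence eventually derives $P(y_0,b)$ and $P(y_0,c)$ and merges $b$ with $c$. From then on, every $R$-fact is its own witness for both rules on the left. Hence every fair sequence is finite.

Exchanging two terms thus acts as an inequality test that guards the creation of a null. We use this to prove three results.

- Both problems are $\Pi^1_1$-complete for linear single-head TGDs with one key on a binary predicate (Theorem 4).
- If these TGDs repeat no variable in their bodies, then rule set termination is recursively enumerable (RE) and knowledge base termination is in $\Pi^0_2$, even with arbitrary EGDs. Both problems are RE-hard already for INDs with one key on a ternary predicate (Theorem 11).
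- For the rule sets of the previous item, both problems are decidable without fairness (Theorem 18).

Thus, for functional and inclusion dependencies, a classical setting of the chase [11], fairness is the sole cause of undecidability.

Sections 2 and 3 give definitions and discuss earlier work. Sections 4 and 5 treat linear rules and INDs. Section 6 considers dropping or replacing fairness, and Section 7 lists open problems.

## 2 Preliminaries

**First-Order Logic.** A *fact* is an atom over constants and nulls, and a *database* is a finite set of null-free facts. A *rule* is a constant-free TGD $B\to\exists\vec z.\,H$ or EGD $B\to x\approx y$. The *frontier* of a TGD consists of the variables shared by $B$ and $H$. A *knowledge base* (KB) is a pair $\langle\Sigma,D\rangle$ of a finite rule set and a database. Homomorphisms need not fix constants.

A TGD is *linear* if $B$ is one atom and *single-head* if $H$ is one atom. It is *simple* if it is linear and single-head and no variable repeats in $B$. An *IND* is a simple TGD in which no variable repeats in $H$ either.

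A *key* states that two facts of a predicate that agree on some given positions agree on all positions. Keys need not be minimal, and a predicate may have several. A *foreign key* is an IND whose frontier positions in the head form a declared key.

**The Chase.** We record merges instead of rewriting facts. An *instance* is a pair $\langle F,\sim\rangle$ of a fact set and an equivalence relation on its terms. It represents the *quotient* $F/{\sim}$. A fact set is viewed as an instance with the trivial equivalence.

A *trigger* is a rule together with a substitution $\sigma$ for its body variables. It is *loaded* if $\sigma(B)\subseteq F$ modulo $\sim$.

- A TGD trigger is *obsolete* if some extension of $\sigma$ maps $H$ into $F$ modulo $\sim$; the image is a *witness*. Applying the trigger adds $\sigma(H)$, with fresh nulls for $\vec z$.
- An EGD trigger is *obsolete* if $\sigma(x)\sim\sigma(y)$. Applying it unites the two classes.

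Loaded triggers stay loaded, and obsolete triggers stay obsolete.

**Definition 2.** A *derivation* for $\langle\Sigma,D\rangle$ is a finite or infinite sequence of instances that starts with $D$ and applies, at each step, a trigger that is loaded and not obsolete. It is a *chase sequence* if it is *fair*, that is, every trigger that becomes loaded also becomes obsolete. A KB *terminates* if all its chase sequences are finite. A rule set *terminates* if it does so with every database.

The *result* of a derivation is the quotient of the union of its instances. We use three standard facts (cf. [6]):

- Every KB has a chase sequence.
- The result of a chase sequence is a model of $\Sigma$.
- A homomorphism from $D$ to a model of $\Sigma$ extends to the result of any derivation.

As in [4], constants may be merged. Under the unique name assumption [6], merging two constants would instead stop the chase with failure. Each of our reductions produces a rule set that either terminates on all databases or has an infinite chase sequence on
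$$D_0=\{\mathit{Start}(a)\}.$$
Since $D_0$ has only one constant, our lower bounds hold under both conventions.

Suppose now that all TGDs are linear and single-head. When a TGD is applied, we fix a fact of $F$ that matches its body modulo $\sim$ and call it the *parent* of the new fact. We assume that $\sigma$ takes each variable from the parent, at the first position where that variable occurs in the body. This choice does not affect quotients. A *branch* is a sequence of facts $\beta_0,\beta_1,\ldots$ with $\beta_0\in D$ in which each fact is the parent of the next.

**Lemma 3.** *If all TGDs are linear and single-head, then every infinite derivation has an infinite branch. Infinitely many steps of any such branch create nulls.*

*Proof.* Each EGD step lowers the number of classes, so there are infinitely many TGD steps. A parent and a rule determine a trigger, which is applied at most once. König's lemma therefore gives an infinite branch. Its facts are pairwise distinct, so they contain infinitely many terms. ∎

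**Counter Programs.** A *program* $M$ has three counters over $\mathbb N$, finitely many states including $q_{\rm in}$ and $q_{\rm out}$, and a finite set of transitions $\langle q,\mathit{op},j,q'\rangle$. Here $j\in\{0,1,2\}$, and $\mathit{op}$ is an increment, a decrement or a zero test of counter $j$. Decrementing $0$ is not allowed. Programs may be non-deterministic. We write $m\triangleright n$ if some run leads from $\langle q_{\rm in},m,0,0\rangle$ to $\langle q_{\rm out},0,n,0\rangle$.

Every RE binary relation is, effectively, the relation $\triangleright$ of a program. Indeed, two counters simulate any register machine by prime-power coding [15]. The program guesses $n$ and verifies the relation, using the third counter to encode $m$ and decode $n$.

**Computability Theory.** We reduce from two classical problems.

First, it is $\Pi^1_1$-complete to decide whether a computable tree of finite lists of natural numbers has no infinite branch [17]. Code lists by numbers, with $0$ for the empty list, and let $\triangleright$ be the child relation of the tree. It is then $\Pi^1_1$-hard to distinguish programs with no infinite $\triangleright$-chain from programs with an infinite chain $0\triangleright m_1\triangleright m_2\triangleright\cdots$.

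Second, there is a finitely presented group $G$ for which the set of words equal to $1$ is RE-complete under many-one reductions. This is the Novikov–Boone construction applied to a universal machine [18, Chapter 12]. Such a group is necessarily infinite.

## 3 Related Work

| TGDs | No EGDs | With one key |
|---|---|---|
| INDs | decidable [14] | **RE-complete** |
| Linear single-head | decidable [14] | **$\Pi^1_1$-complete** |
| Linear multi-head | decidable [8] | **$\Pi^1_1$-complete** |
| Guarded single-head | decidable [10] | **$\Pi^1_1$-complete** |
| Arbitrary | $\Pi^1_1$-complete [3] | $\Pi^1_1$-complete |

*Table 1. Rule set termination. The bold entries follow from Theorems 4 and 11.*

**Chase Termination without Equality.** Gogacz and Marcinkowski [9] proved rule set termination undecidable, and Carral et al. [3] determined its degree. Larroque and Manière [13] recently obtained undecidability within a class that has decidable query entailment. All these constructions join atoms in TGD bodies.

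Emergency brakes are due to Krötzsch, Marx and Rudolph [12]. We take from [3] the idea of renewing them to express recurrence. Our upper bound follows [8, 10] in reducing non-termination to a regular property of a single path. The additional task here is to account for equalities derived away from that path.

**Chase Termination with Equality.** Calautti et al. [2] and Carral and Urbani [4] study the effect of EGDs on termination and give sufficient conditions for it. Implication is undecidable for functional and inclusion dependencies [5, 16], and also for keys and foreign keys [7]. Like [5, 16], we encode a word problem.

These results do not settle termination. An implied equality need not stop a chase sequence that postpones it, and a database with one constant never causes failure. We know of no earlier undecidability result for termination on all databases under functional and inclusion dependencies.

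## 4 Termination for Linear Rules

**Theorem 4.** *KB termination and rule set termination are $\Pi^1_1$-complete for linear single-head TGDs with one key on a binary predicate. Predicates of arity at most nine suffice.*

Membership is Lemma 5. Hardness follows from Lemmas 6 and 10.

**Lemma 5.** *Both problems are in $\Pi^1_1$ for arbitrary TGDs and EGDs.*

*Proof.* An infinite derivation can be coded by a function on $\mathbb N$. It is an arithmetical property of such a function that it codes a fair derivation from a given database, or from some database. Hence non-termination is in $\Sigma^1_1$. ∎

For hardness, we translate a program $M$ into a rule set $\Sigma_M$.

**Schema.** A *bank* consists of a *root*, a *brake* and some *pointers*. A pointer represents the length of its $P$-path to the root, where $P$ is the binary predicate with the key. A brake is *pulled* if it is equivalent to its root.

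Each state $q$ is a predicate with arguments
$$\vec v=r,b,x_0,\;s,c,x_1,x_2.$$
The bank $(r,b,x_0)$ holds counter $0$, and the bank $(s,c,x_1,x_2)$ holds counters $1$ and $2$. We write $(r_j,b_j)$ for the root and brake of counter $j$, that is, $(r,b)$ if $j=0$ and $(s,c)$ otherwise. The auxiliary predicates $T_\tau$ and $N$ carry these two banks as well.

Pulling a brake may corrupt the counters of its bank. We therefore use each bank for two runs only. It receives the output of one run and supplies the input of the next.

**The Reduction.** The first rules start the computation and ensure that every brake is eventually pulled. The last line is included for every state $q$.

$$\begin{aligned}
&P(x,y)\wedge P(x,z)\to y\approx z &&\text{(Key)}\\
&\mathit{Start}(y)\to\exists r,b,s,c.\;q_{\rm in}(r,b,r,s,c,s,s) &&\text{(Init)}\\
&q(\vec v)\to P(b,r),\quad q(\vec v)\to P(b,b),\quad q(\vec v)\to P(c,s),\quad q(\vec v)\to P(c,c) &&\text{(Pull)}
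\end{aligned}$$

For a zero test of counter $j$ from $q$ to $q'$, we add

$$q(\vec v[x_j:=r_j])\to q'(\vec v[x_j:=r_j]).\qquad\text{(Zero)}$$

For an increment or decrement $\tau$ of counter $j$ from $q$ to $q'$, we add

$$\begin{aligned}
q(\vec v)&\to T_\tau(\vec v,r_j,r_j) &&\text{(T1)}\\
T_\tau(\vec v,r_j,y)&\to\exists z.\;T_\tau(\vec v,b_j,z) &&\text{(T2)}\\
T_\tau(\vec v,b_j,z)&\to q'(\vec v[x_j:=z]) &&\text{(T3)}\\
T_\tau(\vec v,b_j,z)&\to \begin{cases}P(z,x_j)&\text{for an increment}\\ P(x_j,z)&\text{for a decrement.}\end{cases} &&\text{(T4)}
\end{aligned}$$

Once $b_j$ is pulled, a trigger of (T2) is witnessed by its own parent.

The last rules discard the first bank and create a fresh one. Let $\vec u=r,b,s,c,x_1$.

$$\begin{aligned}
q_{\rm out}(r,b,r,s,c,x_1,s)&\to N(\vec u,r,c,r,r) &&\text{(N1)}\\
N(\vec u,r,c,y,y')&\to N(\vec u,b,s,s,s) &&\text{(N2)}\\
N(\vec u,b,s,y,y')&\to\exists z,z'.\;N(\vec u,b,c,z,z') &&\text{(N3)}\\
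N(\vec u,b,c,z,z')&\to q_{\rm in}(s,c,x_1,z,z',z,z) &&\text{(N4)}
\end{aligned}$$

Either brake stops (N3). The output of (N1) is a witness if $r\sim b$, and the output of (N2) is a witness if $s\sim c$.

**Correctness.** We first turn an infinite chain into an infinite chase sequence.

**Lemma 6.** *If $0=m_0\triangleright m_1\triangleright\cdots$, then $\langle\Sigma_M,D_0\rangle$ has an infinite chase sequence.*

*Proof.* For each $i$, fix a shortest run witnessing $m_i\triangleright m_{i+1}$. It repeats no configuration. We apply (Init) and proceed in stages $i=0,1,\ldots$.

Stage $i$ uses banks number $i$ and $i+1$. Let $L_k$ consist of the root $r^k$ and brake $b^k$ of bank $k$, together with the nulls that the stages create for its pointers. During stage $i$, the terms of $L_i\cup L_{i+1}$ are *live*. Between simulated transitions, we maintain the following for $k\in\{i,i+1\}$.

- Terms of $L_k$ are equivalent only to terms of $L_k$, and $b^k$ only to itself.
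- Modulo $\sim$, the $P$-facts mentioning terms of $L_k$ form a tree on $L_k\setminus\{b^k\}$, directed towards $r^k$.

Stage $i$ starts with a fact $q_{\rm in}(r^i,b^i,x,r^{i+1},b^{i+1},r^{i+1},r^{i+1})$, where $x\in L_i$ has depth $m_i$. At that point, no $T_\tau$- or $N$-fact has a term of $L_{i+1}$ in the position of $s$.

We simulate the $i$-th run so that the depths of the pointers are the counter values. A rule without existential variables is skipped if its output is already present.

- For a zero test, the pointer is equivalent to the root, and we apply (Zero).
- For an increment, we apply (T1)–(T4), which adds a leaf to the tree.
- For a decrement, we apply (T1)–(T4). The pointer has positive depth, so it already had a $P$-successor. We apply (Key) to merge the new null with that successor.

No existing term changes its depth.

These triggers of (T2) are not obsolete. A witness would have a term of $L_{i+1}$ in the position of $s$, so it would stem from the current stage. It cannot stem from (T1), as no live brake is pulled. It cannot stem from (T2), as the run repeats no configuration.

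After the run, we apply (N1)–(N4). The only possible witnesses for (N3) are the two $N$-facts just created, and neither is one because no live brake is pulled. This creates bank $i+2$ and the starting fact of stage $i+1$. The terms of $L_i$ cease to be live, and those of $L_{i+2}$ become live.

Before the next stage, we list the finitely many loaded triggers that involve no live term, and apply each in turn unless it is obsolete. These steps add no fact with a live term and merge no live term, so they preserve all the conditions above.

Every term is live for at most two stages. Hence every trigger that becomes loaded is eventually listed, and the derivation is fair. ∎

For the converse, fix an **arbitrary** database $D$, an infinite chase sequence for $\langle\Sigma_M,D\rangle$, and an infinite branch as in Lemma 3. The branch contains no $P$-fact, since no TGD has $P$ in its body.

**Lemma 7.** *The branch has infinitely many (N3)-steps.*

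*Proof.* Suppose not. By Lemma 3, it has infinitely many (T2)-steps. The output of (T2) is its own witness for (T2), so each of these steps is followed by (T3). This gives a state fact with the same roots and brakes.

Consider the positions of $r,b,s,c$ in $\vec v$ and $\vec u$, and the last two positions of $N$. Except for (Init) and (N3), every rule fills these positions with terms from such positions of the parent. So only finitely many root–brake pairs occur in state facts on the branch. By fairness, (Pull) and (Key), all of them are pulled after finitely many steps. No (T2)-step can occur on the branch afterwards, a contradiction. ∎

**Lemma 8.** *Between two consecutive (N3)-steps, the branch applies (N4), then a sequence of blocks of the form (Zero) or (T1)(T2)(T3), and then (N1)(N2). Neither brake of the state facts in this segment is pulled when the second (N3)-step is applied.*

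*Proof.* Let $\sim$ be the equivalence just before the second (N3)-step. It contains all earlier equivalences. We read the branch backwards from that step. All facts that we meet were created by rules.

The parent is $N(\vec u,p,p',\cdot,\cdot)$ with $p\sim b$ and $p'\sim s$. It is not a witness, so $s\not\sim c$. Rules (N1) and (N3) would give $p'=c$, so it was created by (N2).

The preceding fact is $N(\vec u,p,p',\cdot,\cdot)$ with $p\sim r$ and $p'\sim c$. It is not a witness either, so $r\not\sim b$. Rules (N2) and (N3) would give $p=b$, so it was created by (N1). Its parent is a state fact with the unpulled pairs $(r,b)$ and $(s,c)$.

Now take any state fact of the segment with these two pairs. There are three cases.

- It was created by (Zero). Then its parent is a state fact with the same pairs.
- It was created by (T3). Then its parent is $T_\tau(\vec v,p,z)$ with $p\sim b_j$. As $r_j\not\sim b_j$, that fact was created by (T2). The fact before it has an eighth argument equivalent to $r_j$, so it was created by (T1), from a state fact with the same pairs.
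- It was created by (N4). Then its parent ends in the distinct terms $s,c$. Outputs of (N1) and (N2) end in two equal terms, so the parent was created by (N3), and we have reached the start of the segment. ∎

Other branches share terms with ours and may merge them. The next lemma shows that they cannot corrupt a bank before its brake is pulled.

Let $r^\circ,b^\circ$ be the nulls created by some application of (N3). We assign to each term a value in $\mathbb N\cup\{\bot,\star\}$, with the conventions $0-1=\bot$ and $\bot\pm1=\star\pm1=\bot$.

- We set $\mathrm{val}(r^\circ)=0$ and $\mathrm{val}(b^\circ)=\star$.
- If $z$ is created by (T2), anywhere in the chase sequence, with $\sigma(r_j)=r^\circ$, then $\mathrm{val}(z)=\mathrm{val}(\sigma(x_j))\pm1$, according to whether $\tau$ increments or decrements.
- Every other term has value $\bot$.

Call a bank *marked* if its root is $r^\circ$, its brake is $b^\circ$, and none of its pointers is $b^\circ$. Call it *void* if all its terms have value $\bot$. The banks of an $N$-fact are $(r,b)$ and $(s,c,x_1)$.

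**Lemma 9.** *As long as $r^\circ\not\sim b^\circ$, the following hold.*

1. *Equivalent terms have the same value.*
2. *Every fact $P(t,t')$ other than $P(b^\circ,r^\circ)$ and $P(b^\circ,b^\circ)$ satisfies $t\ne b^\circ$ and $\mathrm{val}(t')=\mathrm{val}(t)-1$.*
3. *Every bank of every fact is marked or void.*

*Proof.* We use induction along the chase sequence. All terms of $D$ have value $\bot$, so the claims hold initially.

Rule (Init) creates void banks. Rules (Zero), (T1), (T2) and (N1)–(N3) copy banks, possibly dropping pointers or replacing one by its root. Rule (Pull) produces the two exceptional $P$-facts from a marked bank, and facts over terms of value $\bot$ from a void bank.

For (T3) and (T4), the parent is $T_\tau(\vec v,p,z)$ with $p\sim b_j$. It belongs to $D$ or was created by (T1) or (T2).

- If the bank of counter $j$ is void, then $\mathrm{val}(z)=\bot$ in all three cases.
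- If that bank is marked, the parent is not in $D$. Nor was it created by (T1), which would give $r^\circ\sim b^\circ$. So it was created by (T2).

Either way, $\mathrm{val}(z)=\mathrm{val}(x_j)\pm1$, which preserves claims 2 and 3.

For (N4), consider the last two terms $z,z'$ of the parent. If the parent belongs to $D$ or was created by (N3), then $(z,z')=(r^\circ,b^\circ)$ or both terms have value $\bot$. If it was created by (N1), then $z=z'=r$, and matching the body of (N4) requires $r\sim b$. The bank of $r$ is then not marked, so it is void. The case of (N2) is the same with $s,c$. Thus the new bank is marked or void.

Finally, let (Key) be applied to $P(t_1,t_1')$ and $P(t_2,t_2')$ with $t_1\sim t_2$. By claim 1, $t_1$ and $t_2$ have the same value. If it is $\star$, the step merges $r^\circ$ with $b^\circ$, which is excluded. Otherwise, $t_1'$ and $t_2'$ have the same value by claim 2. ∎

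**Lemma 10.** *If $\Sigma_M$ does not terminate on some database, then there is an infinite $\triangleright$-chain.*

*Proof.* Number the (N3)-steps of the branch $1,2,\ldots$, and let $\mathrm{val}_i$ be the valuation for the nulls created at step $i$. For $i\ge2$, the state facts between steps $i$ and $i+1$ carry the roots and brakes created at steps $i-1$ and $i$. By Lemma 8, Lemma 9 applies to both valuations throughout this segment.

Assign to each state fact $q(\vec v)$ of the segment the tuple
$$\langle q,\ \mathrm{val}_{i-1}(x_0),\ \mathrm{val}_i(x_1),\ \mathrm{val}_i(x_2)\rangle,$$
whose counter entries lie in $\mathbb N\cup\{\bot\}$.

The first tuple has the form $\langle q_{\rm in},m_i,0,0\rangle$. Each block (T1)(T2)(T3) performs the increment or decrement of its transition. Each (Zero)-step requires $x_j\sim r_j$, so the tested entry is $0$ by claim 1. For the same reason, (N1) forces the last tuple to have the form $\langle q_{\rm out},0,n_i,0\rangle$. Rule (N4) gives $m_{i+1}=n_i$.

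An entry that becomes $\bot$ stays $\bot$ until the end of the segment. Counters $0$ and $2$ end at $0$, so they are never $\bot$. Applied to the next segment, this shows $n_i=m_{i+1}\ne\bot$, so counter $1$ is never $\bot$ either. In particular, no counter is decremented at $0$. The tuples therefore form a run, and $m_2\triangleright m_3\triangleright\cdots$. ∎

## 5 Termination for Inclusion Dependencies

The previous reduction tests equalities by repeating variables in TGD bodies. Such tests are necessary for $\Pi^1_1$-hardness, but not for undecidability.

**Theorem 11.**

1. *For simple TGDs with arbitrary EGDs, rule set termination is in RE and KB termination is in $\Pi^0_2$.*
2. *Both problems are RE-hard for INDs with one key on a ternary predicate. They are also RE-hard for sets of keys and foreign keys, with several keys per predicate.*

*Hence rule set termination is RE-complete for these classes.*

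The first part is Lemma 15. The second follows from Lemmas 16 and 17.

**Membership.** Let $\Sigma$ consist of simple TGDs and EGDs, and let $\alpha$ belong to a finite fact set $F$. A *thread* from $\alpha$ in $F$ is an infinite derivation from $F$ that applies only TGD triggers $\lambda_0,\lambda_1,\ldots$, where $\lambda_i$ has parent $\alpha_i$ and output $\alpha_{i+1}$, and $\alpha_0=\alpha$. A term is *persistent* in a thread or branch if it occurs in infinitely many of these facts.

**Definition 12.** Let $U$ be a set of terms of $\alpha$. The triple $\langle F,\alpha,U\rangle$ is an *escape* if

- (E1) some thread from $\alpha$ in $F$ has all its persistent terms in $U$, and
- (E2) some homomorphism from $F$ to a model of $\Sigma$ is injective on $U$.

**Lemma 13.** *Every infinite chase sequence contains an instance whose quotient $F$ has an escape $\langle F,\alpha,U\rangle$. Conversely, if $F$ has an escape, then there is an infinite chase sequence from $F$.*

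*Proof.* Take an infinite branch $\beta_0,\beta_1,\ldots$ of an infinite chase sequence. Each term occurs in an interval of the branch, so the number of persistent terms is at most the maximal arity. Choose $n$ so large that $\beta_n$ contains all of them, and that every equivalence which ever holds between them already holds when $\beta_n$ is created.

Let $F$ be the quotient at that moment. Let $\alpha$ and $U$ be the images of $\beta_n$ and of the persistent terms. The map from $F$ to the result of the sequence shows (E2).

No TGD body repeats a variable, so the remaining steps of the branch need no further merges to be loaded. Omitting all other steps cannot make them obsolete. They thus form a thread from $\alpha$ in $F$. Its persistent terms are those of $U$, because all classes are finite. This shows (E1).

For the converse, fix a thread as in (E1) and reserve its nulls. No two of its triggers agree on both the rule and the frontier. Hence only finitely many map their whole frontier into $U$.

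We build a chase sequence in rounds. At the start of a round, the current instance $I$ contains $\alpha_0,\ldots,\alpha_n$, and $\lambda_n,\lambda_{n+1},\ldots$ form a derivation from $I$. Choose $n''>n'\ge n$ such that:

- for $l\ge n'$, every term of $\alpha_l$ that occurs in $I$ belongs to $U$;
- for $j\ge n''$, the fact $\alpha_j$ shares only terms of $U$ with $\alpha_0,\ldots,\alpha_{n'}$, and $\lambda_j$ maps some frontier variable outside $U$.

Apply $\lambda_n,\ldots,\lambda_{n''-1}$. Then go through the triggers that were loaded for $I$, and apply each unless it is obsolete. These additional steps use only terms of $I$ and fresh nulls, and merge only terms of $I$. By (E2), no derivation from $F$ merges two distinct terms of $U$.

We check that the thread can still be continued. For $j\ge n''$, the trigger $\lambda_j$ has a frontier term $t\notin U$. This term does not occur in $I$, is alone in its class, and occurs only in facts $\alpha_l$ with $l>n'$. A witness for $\lambda_j$ must therefore be one of these facts, with $l\le j$. Their terms lie in $U$ or outside $I$, and no two distinct such terms are equivalent. The witness would thus already be a witness in the original thread, which is impossible.

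Each round makes progress and leaves all triggers loaded at its start obsolete. The derivation is therefore infinite and fair. ∎

**Lemma 14.** *Condition (E1) is decidable, and so is the existence of a thread from $\alpha$ in $F$.*

*Proof.* Consider infinite words over the TGDs of $\Sigma$ in which the first body has the predicate of $\alpha$ and each later body has the predicate of the preceding head. As the TGDs are simple, every such word determines facts $\alpha_0,\alpha_1,\ldots$ up to the names of nulls.

Let the *slot* $(i,p)$ be position $p$ of $\alpha_i$. Link two slots if they hold the same term in $\alpha_0$, or correspond to the same variable in one rule application. Two slots hold the same term exactly if they are connected by links. A slot holds a given term of $F$ exactly if it is connected to a slot of $\alpha_0$ holding that term.

Links are determined locally by the word. So connectivity is definable in monadic second-order logic, with a set of slots represented by one set of indices per position. From connectivity, we can define both of the following:

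- for every $i$, neither a fact of $F$ nor a fact $\alpha_l$ with $l\le i$ is a witness for $\lambda_i$;
- every term that occurs at infinitely many indices belongs to $U$.

Satisfiability of monadic second-order sentences over infinite words is decidable [1]. ∎

**Lemma 15.** *For simple TGDs with EGDs, rule set termination is in RE and KB termination is in $\Pi^0_2$.*

*Proof.* Condition (E2) is the satisfiability of a first-order sentence. By Lemma 14, being an escape is therefore co-RE. By Lemma 13, a KB does not terminate exactly if some finite derivation reaches a quotient with an escape. This is a $\Sigma^0_2$ condition.

If $\langle F,\alpha,U\rangle$ is an escape, then so is $\langle\{\alpha\},\alpha,U\rangle$. Moreover, $\{\alpha\}$ becomes a database when its terms are renamed to distinct constants. So $\Sigma$ does not terminate exactly if it has an escape of this form. Up to renaming there are finitely many candidates, so this condition is co-RE. ∎

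For hardness, fix the group $G=\langle a_1,\ldots,a_k\mid\rho_1,\ldots,\rho_h\rangle$ of Section 2. Given a word $w$, we construct a rule set $\Sigma_w$ whose brake is pulled exactly if $w=1$ in $G$. We may assume that $w$ and the relators are non-empty and pairwise distinct as words.

**Schema.** Let $S=\{s_1,t_1,\ldots,s_k,t_k\}$. For a group word $u$, obtain $\hat u\in S^*$ by replacing $a_j$ with $s_jt_j$ and $a_j^{-1}$ with $t_js_j$. The length of $\hat u$ is even.

Besides $\mathit{Start}$, we use a ternary predicate $K$ and a predicate $R$ whose arity depends on $w$. We name the positions of $R$ by distinct variables $\vec v$:

- $b$, $c$ and $x$;
- $e_s$ and $y_s$ for each $s\in S$;
- $m^u_1,\ldots,m^u_n$ and $z^u_1,\ldots,z^u_{n-1}$ for each $u\in\{\rho_1,\ldots,\rho_h,w\}$, where $n=|\hat u|$;
- one more variable $x^*$.

We let $z^u_0$ denote $x$. We let $z^u_n$ denote $x$ if $u$ is a relator, and $x^*$ if $u=w$.

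**The Reduction.** The only key is $K(x,y,z)\wedge K(x,y,z')\to z\approx z'$. There are two kinds of INDs with existential variables.

- The *start rule* has body $\mathit{Start}(x)$ and head $R(\vec v)$, with every variable other than $x$ existential.
- For each $s\in S$, the *swap rule* has body $R(\vec v)$ and an $R$-atom as its head. The head exchanges $b$ and $c$, keeps $y_s$ and all $e_{s'}$ in place, and has distinct existential variables elsewhere.

The remaining INDs have body $R(\vec v)$ and one of the following atoms as their head.

- (K1) $K(e_s,x,y_s)$ and $K(b,y_s,x)$, for $s\in S$.
- (K2) $K(e_{u_i},z^u_{i-1},m^u_i)$ and $K(b_i,m^u_i,z^u_i)$, for each $u$ as above with $\hat u=u_1\cdots u_n$ and each $1\le i\le n$. Here $b_i$ is $c$ for odd $i$ and $b$ for even $i$.
- (K3) $K(y_{s_1},x,b)$ and $K(y_{s_1},x^*,c)$.

Let $\Sigma_w^+$ extend $\Sigma_w$ by declaring, for each IND, the frontier positions of its head to be a key. It consists of keys and foreign keys.

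**Correctness.**

**Lemma 16.** *If $w=1$ in $G$, then $\Sigma_w$ and $\Sigma_w^+$ terminate on every database.*

*Proof.* We first show that, in every model of $\Sigma_w$, every $R$-fact has equal values at $b$ and $c$. By the key, $K$ is the graph of a partial binary operation, which we write as $\cdot$.

Fix an $R$-fact, with values $\beta_+$ at $b$, $\beta_-$ at $c$, and $\eta_s$ at $e_s$. For $\varepsilon\in\{+,-\}$, an *$\varepsilon$-fact* is an $R$-fact with values $\beta_\varepsilon$ at $b$, $\beta_{-\varepsilon}$ at $c$, and $\eta_s$ at every $e_s$. Let $X$ be the set of pairs $(d,\varepsilon)$ such that some $\varepsilon$-fact has value $d$ at $x$. Define
$$\pi_s(d,\varepsilon)=\bigl(\beta_{-\varepsilon}\cdot(\eta_s\cdot d),\,-\varepsilon\bigr).$$

This is an involution of $X$. Indeed, take an $\varepsilon$-fact with values $d$ at $x$ and $f$ at $y_s$. The swap rule gives a $(-\varepsilon)$-fact with value $f$ at $y_s$ and some value $d'$ at $x$. By (K1),
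$$\eta_s\cdot d=\eta_s\cdot d'=f,\qquad \beta_\varepsilon\cdot f=d,\qquad \beta_{-\varepsilon}\cdot f=d'.$$
So $\pi_s$ exchanges $(d,\varepsilon)$ and $(d',-\varepsilon)$.

Take any $\varepsilon$-fact with value $d$ at $x$. By (K2) and induction on $i$, applying $\pi_{u_1},\ldots,\pi_{u_i}$ in this order to $(d,\varepsilon)$ gives the value of that fact at $z^u_i$, paired with the sign $(-1)^i\varepsilon$. In particular, the translation of every relator fixes every element of $X$. Letting $a_j$ act as $\pi_{s_j}$ followed by $\pi_{t_j}$ therefore defines an action of $G$ on $X$.

Since $w=1$, the word $\hat w$ acts trivially. The fact we fixed thus has equal values at $x$ and $x^*$. By (K3) and the key, $\beta_+=\beta_-$.

Now consider a chase sequence for either rule set. Only finitely many $R$-facts come from the database or the start rule. Every other $R$-fact inherits its terms at $b$ and $c$, possibly exchanged, from one of these. The result of the sequence is a model, so these finitely many pairs are all merged after finitely many steps. Afterwards, every loaded trigger of a swap rule is witnessed by its own parent. Only finitely many steps create nulls, and the sequence is finite by Lemma 3. ∎

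**Lemma 17.** *If $w\ne1$ in $G$, then every chase sequence of $\Sigma_w$ or $\Sigma_w^+$ on $D_0$ is infinite.*

*Proof.* We construct a model $\mathcal M$ of $\Sigma_w^+$.

Identify each orbit of right multiplication by $a_j$ on $G$ with $\mathbb Z$ or some $\mathbb Z/n$, so that the multiplication becomes $i\mapsto i+1$. Let $s_j$ act on that orbit as $i\mapsto-i$, and $t_j$ as $i\mapsto1-i$. Both maps are their own inverses, and $s_j$ followed by $t_j$ is multiplication by $a_j$.

Let $X=G\times\{+,-\}$, where each $s\in S$ acts as above on $G$ and flips the sign. Then $\hat u$ sends $(g,\varepsilon)$ to $(gu,\varepsilon)$. For $d\in X$, define the *edge* $[d,s]=(s,\{d,ds\})$. The domain of $\mathcal M$ is the disjoint union of $X$, the edges, $S$ and $\{+,-\}$.

For each $d\in X$, the model contains $\mathit{Start}(d)$ and one $R$-fact $A_d$ with values
$$b=\mathrm{sign}(d),\qquad c=-\mathrm{sign}(d),\qquad x=d,\qquad e_s=s,\qquad y_s=[d,s],$$
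$$z^u_i=du_1\cdots u_i,\qquad m^u_i=[z^u_{i-1},u_i].$$
This respects the convention $z^u_n=x$ for relators, and it gives $x^*=d\hat w$. The $K$-facts are
$$K(s,d,[d,s]),\qquad K(\mathrm{sign}(d),[d,s],d),$$
$$K([d,s_1],d,\mathrm{sign}(d)),\qquad K([d,s_1],d\hat w,-\mathrm{sign}(d)),$$
for all $d\in X$ and $s\in S$. The first two kinds satisfy (K1) and (K2), and the last two satisfy (K3). The start rule holds, and $A_{ds}$ is the unique witness for the swap rule for $s$ on $A_d$.

We check the key on $K$, according to the first argument.

- If it is a letter, the third argument is determined by definition.
- If it is a sign, the third argument is determined because the two ends of an edge have opposite signs.
- If it is an edge with ends $d,d'$, there are four facts, with second arguments $d$, $d\hat w$, $d'$ and $d'\hat w$. These are pairwise distinct, since $\hat w$ preserves signs and, as $w\ne1$, has no fixed point.

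The additional keys of $\Sigma_w^+$ also hold. The one on $K$ contains all three positions. A fact $A_d$ is determined by $d$, and also by the sign of $d$ together with any edge $[d,s]$.

Suppose that some chase sequence on $D_0$ is finite. Its result is a finite model that contains an $R$-fact and maps homomorphically into $\mathcal M$. Let $Y$ be the set of all $d$ such that $A_d$ is in the image. It is finite and non-empty. By uniqueness of witnesses, it is closed under every $s\in S$. It therefore contains $G\times\{\varepsilon\}$ for some sign $\varepsilon$, although $G$ is infinite. ∎

## 6 Dropping or Replacing Fairness

Carral et al. [3] simplify termination by replacing fairness with a breadth-first condition. Call a condition on derivations *admissible* if it implies fairness and every KB has a derivation that satisfies it. The breadth-first condition is admissible, as one can always apply an oldest trigger that is loaded and not obsolete.

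**Theorem 18.**

1. *For simple TGDs with arbitrary EGDs, it is decidable whether all derivations, fair or not, are finite, both on a given database and on all databases.*
2. *Fix any admissible condition. For INDs with one key on a ternary predicate, it is RE-hard to decide whether all derivations satisfying the condition are finite, both on a given database and on all databases.*

*Proof.* For the first part, an infinite derivation from $D$ has an infinite branch. As in the proof of Lemma 13, the steps of this branch alone form a thread from some $\alpha$ in $D$, and hence also in $\{\alpha\}$. Conversely, every thread is an infinite derivation. It suffices to apply Lemma 14 to each fact of the given database, or to the finitely many one-fact databases up to renaming.

For the second part, if $w=1$, then all chase sequences of $\Sigma_w$ are finite by Lemma 16. If $w\ne1$, then some chase sequence on $D_0$ satisfies the condition, and it is infinite by Lemma 17. ∎

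## 7 Open Problems

Our lower bounds use equality, so they do not answer the questions of [3] about single-head or guarded TGDs without EGDs.

Three questions remain for INDs with keys. First, we have shown that KB termination is RE-hard and in $\Pi^0_2$, but have not determined its exact degree. Second, our RE upper bound for rule set termination renames nulls to constants, and we do not know whether it holds under the unique name assumption. Third, the key of Section 5 has two determining positions. Is termination decidable for INDs when every key consists of a single position?

## References

[1] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

[2] M. Calautti, S. Greco, C. Molinaro, I. Trubitsyna. Exploiting equality generating dependencies in checking chase termination. *PVLDB* 9(5), 2016.

[3] D. Carral, L. Gerlach, L. Larroque, M. Thomazo. Restricted chase termination: You want more than fairness. *Proc. ACM Manag. Data* 3(2), 2025. arXiv:2505.16551.

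[4] D. Carral, J. Urbani. Checking chase termination over ontologies of existential rules with equality. *AAAI*, 2020. arXiv:1911.10981.

[5] A. K. Chandra, M. Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14(3), 1985.

[6] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1), 2005.

[7] W. Fan, L. Libkin. On XML integrity constraints in the presence of DTDs. *J. ACM* 49(3), 2002.

[8] L. Gerlach, L. Larroque, J. Marcinkowski, P. Ostropolski-Nalewaja. About the multi-head linear restricted chase termination. *KR*, 2025. arXiv:2509.19400.

[9] T. Gogacz, J. Marcinkowski. All-instances termination of chase is undecidable. *ICALP*, 2014.

[10] T. Gogacz, J. Marcinkowski, A. Pieris. All-instances restricted chase termination. *PODS*, 2020. arXiv:1901.03897.

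[11] D. S. Johnson, A. Klug. Testing containment of conjunctive queries under functional and inclusion dependencies. *J. Comput. Syst. Sci.* 28(1), 1984.

[12] M. Krötzsch, M. Marx, S. Rudolph. The power of the terminating chase. *ICDT*, 2019.

[13] L. Larroque, Q. Manière. Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349, 2026.

[14] M. Leclère, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. *ICDT*, 2019.

[15] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[16] J. C. Mitchell. The implication problem for functional and inclusion dependencies. *Information and Control* 56(3), 1983.

[17] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[18] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.
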